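# How Far the Sectored Real Lemma Extends: Exact Multiplier Orders for Phase Bounds Beyond π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sectored real lemma certifies a phase bound $\alpha\le\pi/2$ for a stable system by a constant rotation. Larger angles require a frequency-dependent rotation, that is, a scalar multiplier. We determine the worst-case order of this multiplier for systems of McMillan degree at most $n\ge2$, with the phase bound imposed at all frequencies including infinity. For every $\alpha\in(\pi/2,\pi)$, the order is exactly $\lfloor n/2\rfloor$ for one port, exactly $n-1$ for two ports, and unbounded for three or more ports, even at a fixed phase margin. The upper bounds give a necessary and sufficient LMI of size $O(n)$ for every $\alpha\in(0,\pi]$ and at most two ports. We also allow a different multiplier on each of several frequency bands adapted to the system. Bounds in terms of $n$ then exist for three ports but not for four.

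## I. Introduction

The bounded real lemma tests any gain bound, for any number of inputs and outputs, by one linear matrix inequality (LMI) of the size of the plant. Chen, Wang, Khong and Qiu [1] defined the phase $\Phi_\infty(G)$ of a MIMO system through the numerical range and proved a phase analogue, the sectored real lemma. It tests $\Phi_\infty(G)<\alpha$ for $\alpha\le\pi/2$ by rotating $G$ through a constant angle and applying the KYP lemma. For larger angles, [1] treats only half-cramped systems, using a constant rotation on each half of the frequency axis. To our knowledge, the later state-space conditions [2], [3] also confine the phases on each frequency band to a fixed half plane.

In general the rotation must vary with frequency. Scalar multipliers of this kind underlie the integral quadratic constraint (IQC) proof of the small phase theorem [1], [4]. A rational multiplier always exists by approximation, but it yields an exact LMI test only if its order can be bounded in advance.

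In this paper we determine when that is possible. Let $\kappa(m,n,\alpha)$ be the worst-case multiplier order needed to certify $\Phi_\infty(G)<\alpha$ for stable real $m\times m$ systems of McMillan degree at most $n$, as defined in Section II. It is zero for $\alpha\le\pi/2$. For $n\ge2$ and $\pi/2<\alpha<\pi$ we prove

$$
\kappa(m,n,\alpha)=\begin{cases}\lfloor n/2\rfloor,& m=1,\\ n-1,& m=2,\\ \infty,& m\ge3.\end{cases}\tag{1}
$$

The upper bounds do not depend on the phase margin and also hold for $\alpha=\pi$. They extend the sectored real lemma to all angles for two-port systems, with no half-crampedness assumption. The two-port multiplier is obtained from a harmonic measure on a Riemann surface attached to the phase plot.

The generalized KYP lemma [5] suggests a way around the last line of (1): split the axis into bands and use one multiplier per band. We show that this works for three ports if the bands may depend on the system. For four ports it fails, already for second-order systems.

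The closest earlier order bounds concern robust strictly positive real synthesis for families of scalar polynomials. Rational filters exist for stable polytopes [6], and filters of a priori bounded degree exist for ellipsoids [7]. The latter result is a relative of Theorem 1(a), since the numerical range of a $2\times2$ matrix is an ellipse. The orders at which interval families admit an equal-degree numerator were recently classified in [8], which also uses the convex separation step in our proof of Theorem 1(a). Scalar multipliers for matrix polynomials are studied in [9]. We know of no earlier form of (1) or of the results on bands.

We borrow three classical ideas: differentials with prescribed signs on the ovals of a real curve [10], Newman's logarithmic integral [11], and Gonchar's principle that fast rational approximation forces single-valuedness [12].

Section II defines multipliers, and Section III proves the upper bounds. Section IV derives the LMI and shows that its multiplier order is optimal. Section V treats three or more ports, and Section VI concludes.

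## II. Phase Bounds and Scalar Multipliers

Write $\operatorname{He}M=(M+M^*)/2$, and let $\oplus$ denote the block-diagonal sum. The numerical range $W(M)=\{x^*Mx:\|x\|=1\}$ is compact and convex. A matrix is *cramped* if $0\notin W(M)$, or equivalently if $\operatorname{He}(\xi M)>0$ for some $\xi\in\mathbb C$.

We regard $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle. A square rational matrix $M$, possibly with complex coefficients, is called cramped if $M(j\omega)$ is finite and cramped for every $\omega\in\bar{\mathbb R}$.

For $G\in\mathcal{RH}_\infty^{m\times m}$ and $\alpha\in(0,\pi]$, the notation $\Phi_\infty(G)<\alpha$ means

$$
W(G(j\omega))\subset\{w\ne0:|\angle w|<\alpha\}\quad\text{for all }\omega\in\bar{\mathbb R}.
$$

Infinity is included, as it is in the sectored real lemma of [1]. Let $\mathcal S(m,n,\alpha)$ be the set of such $G$ with McMillan degree at most $n$. Throughout,

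$$c=e^{j(\alpha-\pi)}.$$

**Lemma 1.** *Let $G\in\mathcal{RH}_\infty^{m\times m}$ and $D=G(\infty)$. Then $\Phi_\infty(G)<\alpha$ if and only if $D+D'>0$ and $G\oplus c$ is cramped.*

*Proof.* The set $W(G(j\omega)\oplus c)$ is the convex hull of $W(G(j\omega))$ and $c$. It omits zero exactly when $W(G(j\omega))$ misses the ray $e^{j\alpha}[0,\infty)$.

If $\Phi_\infty(G)<\alpha$, this ray is missed. Also, $W(D)$ is convex and symmetric about the real axis, so it contains the real parts of its points. These must be positive.

Conversely, $\bigcup_\omega W(G(j\omega))$ is connected, is symmetric about the real axis, and contains $D_{11}>0$. It misses both rays $e^{\pm j\alpha}[0,\infty)$ and therefore lies in the required sector. ∎

A *multiplier for $M$ on $J\subset\bar{\mathbb R}$* is a scalar complex rational function $h$, finite on $jJ$, such that

$$\operatorname{He}\big(h(j\omega)M(j\omega)\big)>0\quad\text{for all }\omega\in J.$$

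It need not be stable. Its *order* is its McMillan degree. If $J$ is not mentioned, then $J=\bar{\mathbb R}$. Let $\mu(M)$ be the least order of a multiplier for $M$, and put

$$\kappa(m,n,\alpha)=\sup\{\mu(G\oplus c):G\in\mathcal S(m,n,\alpha)\}.$$

For $\alpha\le\pi/2$, the constant $h=e^{j(\pi/2-\alpha+\eta)}$ works for small $\eta>0$. Up to $\eta$, this is the rotation used in [1].

Multipliers of bounded order have a linear parametrization. With $z(s)=(1-s)/(1+s)$, let

$$
\mathcal P_k=\Big\{\frac{p(\omega)}{(1+\omega^2)^k}:p\in\mathbb C[\omega],\ \deg p\le2k\Big\}
=\operatorname{span}\{z(j\omega)^i:|i|\le k\}.
$$

**Lemma 2.** *Let $M$ be finite on $j\bar{\mathbb R}$. Then $\mu(M)\le k$ if and only if some $q\in\mathcal P_k$ satisfies $\operatorname{He}(q(\omega)M(j\omega))>0$ on $\bar{\mathbb R}$.*

*Proof.* Let $h=h_1/h_2$ be a multiplier in lowest terms, of order $k'\le k$. Both polynomials have degree $k'$, since $h(\infty)$ is finite and nonzero. The polynomial

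$$p(\omega)=h_1(j\omega)\overline{h_2(j\omega)}\tag{2}$$

has the same phase as $h(j\omega)$, so $q=p/(1+\omega^2)^{k'}\in\mathcal P_k$ works.

Conversely, the numerator $p$ of an admissible $q$ has degree $2k$ and no real zero. Factor it as $p=p_1p_2$ with both factors of degree $k$, and define $h$ by $h(j\omega)=p_1(\omega)/\overline{p_2(\omega)}$. ∎

## III. Multipliers for Systems of Size Two and Three

**Theorem 1 (Order bounds).** *Let $M(s)=D+C(sI-A)^{-1}B$ be a cramped $d\times d$ system with complex coefficients and $n\ge1$ states, where $A$ has no imaginary eigenvalue.*

*(a) If $d=2$, then $\mu(M)\le\lfloor n/2\rfloor$.*

*(b) If $d=3$, then $\mu(M)\le n-1$.*

Both proofs use the following construction. The point $w(\omega)$ of $W(M(j\omega))$ nearest to zero depends continuously on $\omega\in\bar{\mathbb R}$. Hence $v=\bar w/|w|$ is continuous and unimodular, and $\operatorname{He}(v(\omega)M(j\omega))>0$.

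Let $\chi(s)=\det(sI-A)$. For $\xi\in\mathbb C$ write $H=\operatorname{He}(\xi M(j\omega))$, and define

$$
F(\omega,\xi)=|\chi(j\omega)|^2\cdot
\begin{cases}\det H-\epsilon|\xi|^2,&d=2,\\ \det H-\epsilon|\xi|^2\operatorname{tr}H,&d=3.\end{cases}
$$

This is a real homogeneous polynomial of degree $d$ in $(\operatorname{Re}\xi,\operatorname{Im}\xi)$.

Its coefficients are polynomials in $\omega$ of degree at most $2n$. This is clear for the terms containing $\epsilon$. For the other term, $H$ has a realization with state matrix $A\oplus(-A^*)$. By the Schur complement formula, $|\chi|^2\det H$ is, up to sign, the determinant of the associated system pencil, in which only $2n$ entries involve $\omega$.

Thus $\hat F=F/(1+\omega^2)^n$ has coefficients in $\mathcal P_n$. Fix $\epsilon>0$ so small that

$$\hat F(\omega,v(\omega))>0\quad\text{on }\bar{\mathbb R}.\tag{3}$$

### A. Size two

*Proof of Theorem 1(a).* Let $k=\lfloor n/2\rfloor$ and suppose that no $q\in\mathcal P_k$ satisfies the condition of Lemma 2. The real-linear functionals

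$$q\mapsto\operatorname{Re}(wq(\omega)),\qquad \omega\in\bar{\mathbb R},\quad w\in W(M(j\omega)),$$

form a compact set. By separation, its convex hull contains zero. Merge the terms with the same frequency, using convexity of $W$, and apply the resulting identity to both $q$ and $jq$. This gives

$$\sum_{i=1}^Nw_iq(\omega_i)=0\quad\text{for all }q\in\mathcal P_k,\tag{4}$$

where $N\ge1$, the $\omega_i$ are distinct, and $w_i$ is a positive multiple of a point of $W(M(j\omega_i))$.

Rotations of the circle $|z|=1$ preserve $\mathcal P_k$ and $\mathcal P_n$, so we may assume that every $\omega_i$ is finite. Put

$$r(\omega)=\sum_{i=1}^N\frac{w_i(1+\omega_i^2)^{-k}}{\omega-\omega_i},\qquad \rho(\omega)=(1+\omega^2)^{k+1}r(\omega).$$

By (4), $r=O(\omega^{-2k-2})$, so $\rho$ is finite at infinity. Consider the real rational function defined for real $\omega$ by

$$Q(\omega)=\hat F\big(\omega,j\overline{\rho(\omega)}\big)=(1+\omega^2)^{2k+2-n}F\big(\omega,j\overline{r(\omega)}\big).$$

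Its only possible poles on the Riemann sphere are the $\omega_i$.

The $2\times2$ matrix $\operatorname{He}(j\bar w_iM(j\omega_i))$ has zero in its numerical range, so its determinant is nonpositive. Hence $F(\omega_i,j\bar w_i)<0$. Each $\omega_i$ is therefore a double pole at which $Q\to-\infty$, and $Q$ has degree $2N$.

The function $\operatorname{Re}(v\rho)$ tends to $+\infty$ just to the right of each $\omega_i$ and to $-\infty$ just to the left. It therefore vanishes somewhere on each of the $N$ arcs between the poles. At such a point $j\bar\rho$ is a real multiple of $v$, so $Q\ge0$ by (3).

Each arc thus contains at least two zeros of $Q$, counted with multiplicity. Since $2k+2-n\ge1$, the points $\pm j$ are zeros as well. This gives more than $2N$ zeros, a contradiction. ∎

### B. Size three

We use the following standard facts about curves of bidegree $(2n,3)$ in $\mathbb{CP}^1\times\mathbb{CP}^1$ [13]. A generic such curve is smooth. A smooth one is connected. If its affine equation is $E(\omega,t)=0$, then its holomorphic differentials are given, each exactly once, by

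$$\frac{a(\omega)t-b(\omega)}{\partial_tE}\,d\omega,\qquad \deg a,\ \deg b\le2n-2.\tag{5}$$

*Proof of Theorem 1(b).*

*Step 1: three separated real branches.* Fix $\omega\in\bar{\mathbb R}$ and put $f(\theta)=\hat F(\omega,ve^{j\theta})$. Then $f(0)>0$ and $f(\theta+\pi)=-f(\theta)$. We claim that $f$ has zeros $0<\theta_1<\theta_2<\theta_3<\pi$ with

$$\operatorname{He}(ve^{j\theta}M(j\omega))>0\quad\text{for }\theta\in[\theta_3-\pi,\theta_1].\tag{6}$$

The Hermitian matrix in (6) is positive definite on an open arc $(\theta_-,\theta_+)$ that contains zero and has length at most $\pi$. At the endpoints it is singular and positive semidefinite.

If it is nonzero at both endpoints, its trace is positive there, so $f(\theta_\pm)<0$. The signs of $f$ at $0,\theta_+,\theta_-+\pi,\pi$ are then $+,-,+,-$, which proves the claim.

Otherwise $vM(j\omega)=e^{-j\phi}P$ with $P>0$ and $|\phi|<\pi/2$. Then $f$ is a positive multiple of

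$$\cos(\theta-\phi)\big(\cos^2(\theta-\phi)\det P-\epsilon\operatorname{tr}P\big).$$

By (3), the second factor vanishes at $\phi\pm\psi$ for some $\psi\in(|\phi|,\pi/2)$. The claim holds with the zeros $\phi+\psi$, $\phi+\pi/2$ and $\phi-\psi+\pi$.

Since $F$ is cubic in $\xi$, these are all the zeros of $f$ modulo $\pi$, and they are simple. In particular,

$$f'(\theta_1)<0,\qquad f'(\theta_3)<0.\tag{7}$$

By compactness of $\bar{\mathbb R}$, all these properties survive a small real perturbation of the coefficients of $F$. We may therefore assume that the complex curve $\mathcal X=\{F=0\}$ is smooth. Here the second projective coordinate is the complexification of $(\operatorname{Re}\xi:\operatorname{Im}\xi)$, and $E$ is the real polynomial $E(\omega,t)=F(\omega,1+jt)$.

*Step 2: a harmonic measure.* The projection of $\mathcal X$ to the $\omega$-sphere has degree three. By Step 1 it is unramified over $\bar{\mathbb R}$. The preimage of $\bar{\mathbb R}$ consists of three disjoint circles $\Gamma_i$, traced by the directions $\xi_i=ve^{j\theta_i}$. Complex conjugation $\sigma$ fixes these circles pointwise.

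Let $\mathcal X_+$ be the preimage of the open upper half plane. It is connected. Indeed, for any component $\mathcal U$, the set $\mathcal U\cup\partial\mathcal U\cup\sigma\mathcal U$ is open and closed in the connected surface $\mathcal X$.

Let $U$ be the harmonic function on $\mathcal X_+$ with boundary values

$$U=0\ \text{ on }\Gamma_1\cup\Gamma_3,\qquad U=1\ \text{ on }\Gamma_2.$$

Then $U>0$ in $\mathcal X_+$. By Hopf's boundary lemma, its inward normal derivative is positive everywhere on $\Gamma_1\cup\Gamma_3$.

The differential $\Omega=2j\,\partial U$ is holomorphic on $\mathcal X_+$. Near the boundary, in the coordinate $\omega=x+jy$, it equals $(U_y+jU_x)\,d\omega$. On the boundary $U_x=0$, so $\Omega$ is real there. The same holds at infinity in the coordinate $-1/\omega$.

By Schwarz reflection, $\Omega$ extends to a holomorphic differential on $\mathcal X$ with $\overline{\sigma^*\Omega}=\Omega$. On $\Gamma_1$ and $\Gamma_3$ it has the form

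$$\Omega=\lambda_i(\omega)\frac{d\omega}{1+\omega^2},\tag{8}$$

where $\lambda_i$ is continuous and positive on all of $\bar{\mathbb R}$.

*Step 3: the multiplier.* Write $-\Omega$ in the form (5). By symmetry and uniqueness, $a$ and $b$ are real. Set

$$q=\frac{a+jb}{(1+\omega^2)^{n-1}}\in\mathcal P_{n-1}.$$

Differentiating $F(\omega,e^{j\vartheta})=\cos^3\!\vartheta\,E(\omega,\tan\vartheta)$ at the zero $e^{j\vartheta}=\xi_i$ gives

$$(1+\omega^2)^nf'(\theta_i)=\cos\vartheta\;\partial_tE.$$

Also $a\sin\vartheta-b\cos\vartheta=\operatorname{Im}((a-jb)\xi_i)$. Comparing (5) with (8) and using (7), we obtain

$$\operatorname{Im}(\bar q\,\xi_i)=-\lambda_if'(\theta_i)>0,\qquad i=1,3.$$

The calculation excludes the finitely many points with $\omega=\infty$ or $t=\infty$. The identity extends to them by continuity, and its right side is still positive there.

Thus $q=|q|ve^{j\psi}\ne0$, with $\sin(\theta_1-\psi)>0$ and $\sin(\theta_3-\psi)>0$. These inequalities place $\psi$ in $(\theta_3-\pi,\theta_1)$ modulo $2\pi$. Now (6) and Lemma 2 finish the proof. ∎

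## IV. Sectored Real Lemma for All Angles

### A. State-space condition

Let $G$ have $n\ge1$ states and $m\le2$ ports. Put $k=\lfloor n/2\rfloor$ if $m=1$ and $k=n-1$ if $m=2$.

Stack the systems $z^i(G\oplus c)$, $|i|\le k$, in a column. A series connection realizes them as $(\mathcal A,\mathcal B,\mathcal C_i,\mathcal D_i)$ with a common pair $(\mathcal A,\mathcal B)$ and $n+2k(m+1)$ states. Every eigenvalue of $\mathcal A$ is a pole of $G$ or equals $\pm1$. For $q=(q_{-k},\dots,q_k)$, write $\mathcal C_q=\sum q_i\mathcal C_i$ and $\mathcal D_q=\sum q_i\mathcal D_i$.

**Theorem 2 (Sectored real lemma for all angles).** *Let $m\le2$ and $\alpha\in(0,\pi]$, and let $G\in\mathcal{RH}_\infty^{m\times m}$ have a minimal realization $(A,B,C,D)$ with $n\ge1$ states. Then $\Phi_\infty(G)<\alpha$ if and only if $D+D'>0$ and there exist $q\in\mathbb C^{2k+1}$ and a Hermitian $X$ with*

$$
\begin{bmatrix}\mathcal A^*X+X\mathcal A&X\mathcal B-\mathcal C_q^*\\ \mathcal B^*X-\mathcal C_q&-\mathcal D_q-\mathcal D_q^*\end{bmatrix}<0.\tag{9}
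$$

*Proof.* The matrix $\mathcal A$ has no imaginary eigenvalue. For fixed $q$, the strict KYP lemma [1, Lemma 3] states that (9) has a Hermitian solution exactly when

$$\operatorname{He}\big(\mathcal D_q+\mathcal C_q(j\omega I-\mathcal A)^{-1}\mathcal B\big)>0\quad\text{on }\bar{\mathbb R}.$$

By Lemma 2, such a $q$ exists exactly when $\mu(G\oplus c)\le k$. By Theorem 1, this holds exactly when $G\oplus c$ is cramped. Now apply Lemma 1. ∎

Inequality (9) is jointly linear in $(q,X)$. For two ports its size is $7n-3$.

### B. Optimality of the orders

**Theorem 3 (Exact orders).** *For $n\ge2$ and $\alpha\in(\pi/2,\pi)$,*

$$\kappa(1,n,\alpha)=\lfloor n/2\rfloor,\qquad \kappa(2,n,\alpha)=n-1.$$

The extremal systems are built from lead sections

$$\frac{1+sT/a}{1+s/(aT)},\qquad a>0,\quad T\ge1.$$

For $\omega>0$, the phase of a section is zero when $T=1$ and strictly increasing in $T$. It has the peak value $2\arctan T-\pi/2$ at $\omega=a$, and it tends to zero as $|\log(\omega/a)|\to\infty$.

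**Lemma 3.** *Let $0<\eta<\psi<\pi/2$ and $l\ge1$. There are a product $L$ of $l$ lead sections with $T_i>1$, and frequencies $0<\omega_1<\omega_1'<\dots<\omega_l<\omega_l'$, such that $0\le\angle L(j\omega)\le\psi$ for $\omega\ge0$, $\angle L(j\omega_i)=\psi$, and $\angle L(j\omega_i')<\eta$.*

*Proof.* Let $T_0$ give the peak value $\psi$. Take $a_i=R^{2i}$ and $I_i=[R^{2i-1},R^{2i+1}]$. For large $R$ and every $T_i\in[1,T_0]$, section $i$ has phase below $\eta/l$ outside the interior of $I_i$.

The maximum over $I_i$ of the sum of the phases is continuous in $(T_1,\dots,T_l)$. It is below $\psi$ when $T_i=1$ and at least $\psi$ when $T_i=T_0$. By the Poincaré–Miranda theorem, all $l$ maxima equal $\psi$ at some point of $[1,T_0]^l$. Let $\omega_i$ be a maximizer in $I_i$, and put $\omega_i'=R^{2i+1}$. ∎

*Proof of Theorem 3.* The upper bounds follow from Lemma 1 and Theorem 1. For the lower bounds, define $G$ as follows.

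For $m=1$, take $l=\lfloor n/2\rfloor$, $\psi=\alpha/2$, $\eta<(\pi-\alpha)/2$, and $G=g=L^2$. Decreasing each $T_i$ slightly gives a member of $\mathcal S(1,n,\alpha)$.

For $m=2$, take $l=n-1$, $\psi=\alpha-\pi/2$, $g=sL$, and $G=g\oplus1$. Replacing the factor $s$ by $(s+\nu)/(1+\nu s)$, with $0<\nu<1$, gives a member of $\mathcal S(2,n,\alpha)$.

In both cases $G$ is a pointwise limit of members of $\mathcal S(m,n,\alpha)$, and $\angle g(\pm j\omega_i)=\pm\alpha$.

Suppose that all these members have multipliers of order below $l$. Normalize the coefficient vectors of the polynomials (2) and pass to a convergent subsequence. The limit is a polynomial $p\ne0$ of degree below $2l$ with $\operatorname{He}(p\,(G\oplus c))\ge0$ on $\mathbb R$.

Write $pc=a+jb$ with real polynomials $a,b$. The entry $c$ gives $a\ge0$. Since $g(j\omega_i)/c<0$, the entry $g$ gives $a(\omega_i)\le0$. Thus $a$ has $l$ double zeros and vanishes identically. It follows that $b\ne0$ and

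$$b(\omega)\operatorname{Im}\big(g(j\omega)/c\big)\le0\quad\text{on }\mathbb R.\tag{10}$$

The second factor is negative at every $-\omega_i$, because $\sin(\pi-2\alpha)<0$.

For $m=1$, that factor is positive at zero and at every $-\omega_i'$. By (10), $b$ changes sign at least $2l$ times, which its degree forbids.

For $m=2$, the entry $1$ gives $\operatorname{Re}p=-b\sin(\pi-\alpha)\ge0$, so $b\le0$ everywhere. By (10), $b\ge0$ near $-\omega_1$. Hence $b$ vanishes on an interval, again a contradiction. ∎

## V. Systems with Three or More Ports

In this section $\alpha>\pi/2$, and

$$\gamma=\tfrac12\big(\alpha-\tfrac\pi2\big),\qquad\beta=\pi-\alpha=\tfrac\pi2-2\gamma.$$

Let $R_\phi$ be the real $2\times2$ rotation matrix with eigenvalues $e^{\pm j\phi}$.

### A. Unbounded order at a fixed margin

**Theorem 4.** *Let $\alpha\in(\pi/2,\pi)$, $m\ge3$ and $0<\delta<\gamma^2/16$. The system*

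$$G_\delta=\frac{s+\delta}{s+1}R_\gamma\oplus I_{m-2}$$

*belongs to $\mathcal S(m,2,\alpha-\gamma)$. With $\lambda=\cos(\beta-\gamma/2)/\cos(\beta+\gamma/2)>1$,*

$$\frac{\log\lambda}{2\pi^2}\log\frac{\gamma^2}{16\delta}\ \le\ \mu(G_\delta\oplus c)\ \le\ \Big\lceil\frac2\gamma\log\frac1\delta\Big\rceil.$$

*In particular, $\kappa(m,n,\alpha)=\infty$ for $n\ge2$.*

*Proof.* Put $\varphi(\omega)=\arctan(\omega/\delta)-\arctan\omega$, so that $|\varphi|<\pi/2$. The matrix $G_\delta(j\omega)$ is normal, with eigenvalue phases $0$ and $\varphi\pm\gamma$. These span less than $\pi$ and have modulus below $\pi/2+\gamma=\alpha-\gamma$. This proves the first assertion.

Let $h$ be a multiplier of order $k$, with phase $\theta(\omega)$ and polynomial $p$ as in (2). The entries $1$ and $c$ force $-2\gamma<\theta<\pi/2$. On $I=[4\delta/\gamma,\gamma/4]$ we have

$$\varphi(\omega)\ge\frac\pi2-\frac\delta\omega-\omega\ge\frac\pi2-\frac\gamma2.$$

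The other two eigenvalues then force $\theta(\omega)\le-\gamma/2$ and $\theta(-\omega)\ge\gamma/2$ for $\omega\in I$. The positive rational function

$$r=\frac{\operatorname{Re}(pc)}{\operatorname{Re}p}=\cos\beta+\sin\beta\tan\theta$$

therefore satisfies $r(-\omega)/r(\omega)\ge\lambda$ on $I$.

We now use Newman's integral [11]. For every $\zeta\in\mathbb C$,

$$\int_0^\infty\Big|\log\Big|\frac{\omega+\zeta}{\omega-\zeta}\Big|\Big|\frac{d\omega}\omega\le\int_0^\infty\log\Big|\frac{x+1}{x-1}\Big|\frac{dx}x=\frac{\pi^2}2,$$

because $|\omega\pm\zeta|$ lies between $|\omega-|\zeta||$ and $\omega+|\zeta|$. The function $r$ has at most $4k$ finite zeros and poles in total. Hence

$$\log\lambda\cdot\log\frac{\gamma^2}{16\delta}\le\int_I\log\frac{r(-\omega)}{r(\omega)}\frac{d\omega}\omega\le2\pi^2k.$$

For the upper bound we use the familiar lag-chain approximation of a fractional power. Write

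$$\varphi(\omega)=\int_{\log\delta}^0\frac{\omega e^y}{\omega^2+e^{2y}}\,dy.$$

The integrand has total variation at most $1$ in $y$. Divide the range into $N=\lceil(2/\gamma)\log(1/\delta)\rceil$ equal cells $[y_i,y_i+\ell]$, so that $\ell\le\gamma/2$. With $\tau=3\gamma/\pi<1$, let

$$h(s)=\prod_{i=1}^N\frac{s+e^{y_i+\tau\ell}}{s+e^{y_i}}.$$

Its phase $\theta$ is minus the same integral taken over the first fraction $\tau$ of each cell. Comparing averages cell by cell gives $|\theta+\tau\varphi|\le\ell\le\gamma/2$. Thus $|\theta|<2\gamma$ and $|\theta+\varphi|<\pi/2-\gamma$, so $h$ is a multiplier for $G_\delta\oplus c$. ∎

The same example limits the IQC proof of the small phase theorem. The $2\times2$ systems $G=\frac{s+\delta}{s+1}R_\gamma$ and $H=R_\beta$ satisfy the small phase condition with margin $\gamma$. A scalar separator $h$ must satisfy $\operatorname{He}(hG)\ge0$ and $\operatorname{He}(\bar hH)>0$. The latter gives $\operatorname{Re}h>0$ and $\operatorname{Re}(hc)>0$, so the lower-bound proof applies unchanged.

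### B. Splitting the frequency axis

A *$(K,k)$-certificate* for $M$ is a partition of $\bar{\mathbb R}$ into at most $K$ connected bands, together with a multiplier for $M$ of order at most $k$ on each band. A band may be a single point.

**Theorem 5 (Frequency bands).**

*(a) Let $\alpha\in(\pi/2,\pi)$. No fixed finite partition and fixed order $k$ give certificates for $G\oplus c$ for all $G\in\mathcal S(3,4,\alpha)$.*

*(b) Let $\alpha\in(\pi/2,\pi]$ and $n\ge2$. For each $G\in\mathcal S(3,n,\alpha)$, the system $G\oplus c$ has a $(2n-2,\,n-1)$-certificate.*

*(c) Let $\alpha\in(\pi/2,\pi]$ and $m\ge4$. There are systems $G^\varepsilon\in\mathcal S(m,2,\alpha)$, $0<\varepsilon<1$, and constants $C_1,C_2>0$ depending only on $\alpha$, with the following property. For every $k\ge0$, the least $K$ for which $G^\varepsilon\oplus c$ has a $(K,k)$-certificate satisfies*

$$C_1\,\varepsilon^{-1/(4k+2)}\le K\le C_2\,\varepsilon^{-1/(k+1)}.$$

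*The lower bound already holds for certificates for $G^\varepsilon$ alone.*

*Proof of (a).* Choose $\omega_0>0$ in the interior of a band. The system $G_\delta(s+\omega_0^2/s)$ is stable, has degree four, and takes the same values on the axis as $G_\delta$. For $\omega=\omega_0+x$ with $0<|x|\le\omega_0/2$, the ratio $(\omega-\omega_0^2/\omega)/x$ lies in $[1,3]$.

The lower-bound argument of Theorem 4 therefore applies in the variable $x$ on $[4\delta/\gamma,x_0]$, for some $x_0>0$ independent of $\delta$. The order required on this band tends to infinity as $\delta\to0$. ∎

*Proof of (b).* Theorem 1(b), applied to $G$ itself, gives a multiplier $h$ of order at most $n-1$ and a function $q\in\mathcal P_{n-1}$ with the same phase. Use $h$ wherever $\operatorname{Re}(qc)>0$. Since $\operatorname{Re}(qc)$ is a trigonometric polynomial of degree at most $n-1$, this set and its complement each have at most $n-1$ components.

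On a component of the complement, $W(G(j\omega))$ misses $c(0,\infty)$, because its points $w$ satisfy $\operatorname{Re}(qw)>0$. It misses $-c[0,\infty)$ by the phase bound. Hence $\operatorname{Im}(\bar cw)$ has one strict sign throughout that compact component. One of the constants $(\eta\pm j)\bar c$, with small $\eta>0$, is a multiplier for $G\oplus c$ there. ∎

*Proof of (c).* Define

$$N_\pm(s)=e^{\pm j\pi/4}\begin{bmatrix}1&b_\pm(s)\\0&1\end{bmatrix},\qquad b_\pm(s)=\sqrt{2(1-\varepsilon)}\,\frac{s+e^{\pm j\gamma}}{s+1},$$

and

$$G^\varepsilon=\frac12\begin{bmatrix}N_++N_-&j(N_+-N_-)\\-j(N_+-N_-)&N_++N_-\end{bmatrix}\oplus I_{m-4}.$$

This system is real and stable. A constant unitary similarity turns it into $N_+\oplus N_-\oplus I_{m-4}$, so its degree is two.

Put $u(\omega)=-2\omega\sin\gamma/(1+\omega^2)$. Then $|b_\pm(j\omega)|^2=2(1-\varepsilon)(1\mp u)$, and $W(N_\pm(j\omega))$ is the disc with centre $e^{\pm j\pi/4}$ and radius $|b_\pm|/2$. Hence $\operatorname{He}(e^{j\theta}G^\varepsilon(j\omega))>0$ exactly when $\cos(\theta\pm\pi/4)>|b_\pm|/2$ for both signs. For $\theta\in(-\pi,\pi]$, this means

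$$|\theta|<\frac\pi4,\qquad-\varepsilon(1+u)<\sin2\theta-u<\varepsilon(1-u).\tag{11}$$

The angle $\theta_*=\frac12\arcsin u$ satisfies (11), and $|\theta_*|\le\gamma/2$. Therefore $\Phi_\infty(G^\varepsilon)<\pi/2+\gamma/2<\alpha$.

*Upper bound.* As a function of $z$, $e^{j\theta_*}$ is holomorphic near the unit circle and independent of $\varepsilon$. Divide the circle into $K$ equal arcs, and on each take the Taylor polynomial of degree $k$ at the midpoint. It has order at most $k$.

By Cauchy's estimates, the error is at most $(C/K)^{k+1}$ for $K\ge C$, where $C$ depends only on $\gamma$. There is a constant $C'\in(0,1)$, also depending only on $\gamma$, such that an error of at most $C'\varepsilon$ ensures both (11) and $\operatorname{Re}(e^{j\theta}c)>0$. Thus any $K\ge(C/C')\varepsilon^{-1/(k+1)}$ suffices.

*Lower bound.* The interior of some band contains an open interval $I\subset[-1,1]$ of length $1/K$. Let $p=a+jb$ be the polynomial (2) for its multiplier, with $a,b$ real. The rational functions

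$$S=\frac{2ab}{a^2+b^2},\qquad V=\frac{a^2-b^2}{a^2+b^2}$$

satisfy $S^2+V^2=1$. Write $S-u=P/Q$ with $\deg P,\deg Q\le N=4k+2$. Since $S=\sin2\theta$ on $I$, (11) gives $|P|\le2\varepsilon|Q|$ there.

The function $1-u^2$ has a simple zero at $\zeta=\sin\gamma+j\cos\gamma$. Choose $r_0\in(0,1/2]$ so that the disc $|\omega-\zeta|\le2r_0$ contains no other zero and no pole of $1-u^2$. Then choose $\eta\in(0,1)$ such that

$$\eta(\eta+2|u|)<|1-u^2|\quad\text{for }r_0\le|\omega-\zeta|\le2r_0.$$

Both constants depend only on $\gamma$.

If $|S-u|\le\eta$ held on a circle $|\omega-\zeta|=r$ in this annulus, then $|V^2-(1-u^2)|<|1-u^2|$ there. The winding number of $V^2$ would be one, which is impossible for a square. Therefore

$$\sup_{|\omega-\zeta|=r}|P/Q|>\eta\quad\text{for every }r\in[r_0,2r_0].\tag{12}$$

Scale $P$ and $Q$ so that $Q$ is a product of factors $\omega-\zeta_i$ with $|\zeta_i|\le4$ and factors $1-\omega/\zeta_i$ with $|\zeta_i|>4$. Then $|Q|\le5^N$ on $I$.

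By Bernstein's growth inequality, a polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|+1)^N$ at $y\in\mathbb C$. Rescaling $I$ gives

$$|P(\omega)|\le2\varepsilon\,5^N(13K)^N\quad\text{for }|\omega|\le2.$$

On $|\omega-\zeta|=r$, a factor of $Q$ of the first kind has modulus at least $|r-|\zeta_i-\zeta||$. A factor of the second kind has modulus at least $1/2$. By Chebyshev's theorem, a monic real polynomial of degree $N'$ attains modulus at least $(r_0/4)^{N'}$ on $[r_0,2r_0]$. Hence, for some $r$ in this interval, $|Q|\ge(r_0/4)^N$ on the whole circle.

Combining these estimates with (12) gives $\eta<2\varepsilon(260K/r_0)^N$. Thus $K\ge(r_0\eta/520)\,\varepsilon^{-1/N}$. ∎

In part (c), the gap between $\Phi_\infty(G^\varepsilon)$ and $\alpha$ stays bounded away from zero. What shrinks with $\varepsilon$ is the margin of crampedness. The cost of certifying crampedness alone can also be read off from our results.

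**Corollary 1.** *Let $n\ge2$. Over cramped $G\in\mathcal{RH}_\infty^{m\times m}$ of degree at most $n$, the supremum of $\mu(G)$ is $n$ for $m=1$, $\lfloor n/2\rfloor$ for $m=2$, $n-1$ for $m=3$, and $\infty$ for $m\ge4$.*

*Proof.* The upper bounds come from $h=1/G$ when $m=1$ and from Theorem 1 when $m=2,3$.

A multiplier for $z^lI_m$ winds $l$ times about zero, so its order is at least $l$. Taking $l=\lfloor n/m\rfloor$ settles $m=1,2$.

For $m=3$, fix $\alpha\in(\pi/2,\pi)$. The proof of Theorem 3 gives $g\in\mathcal S(1,n,\alpha)$ with $\mu(g\oplus1\oplus c)=n-1$. The system $g\oplus R_\beta$ is cramped, since $|\angle g|+\beta<\pi$ and $2\beta<\pi$. Each of its multipliers is also one for $g\oplus1\oplus c$.

For $m\ge4$, apply Theorem 5(c) with $K=1$ and let $\varepsilon\to0$. ∎

## VI. Conclusion

For one and two ports, the sectored real lemma extends to every angle in $(0,\pi]$ as a single LMI of size linear in the plant order. Its multiplier order is the smallest possible for each angle in $(\pi/2,\pi)$. In that range, three ports require either unbounded order or frequency bands adapted to the system. From four ports on, the order and the number of bands cannot both be bounded in terms of the plant order.

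The lower bounds concern scalar multiplier certificates and do not exclude tests of a different form. We have not determined whether the one- and two-port orders remain optimal at the endpoint $\alpha=\pi$.
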